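# Tightening the Axioms of Graded Sparse Mechanisms: A Dichotomy Theorem and the Hardness of Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A graded sparse mechanism reads many elements, each with an influence bounded by a given weight. Kozdoba and Mannor showed that three axioms make these mechanisms the Lipschitz ball of a matching distance, so that a matching certifies their generalization gap. Their weight axiom charges the full diameter of the value space whenever weight passes between two elements, however close their values. In this paper we determine how far that axiom can be tightened. First, we allow any Lipschitz price that dominates the distance between the two values, and find the metric the axioms then force. Next, we prove a dichotomy on every compact geodesic value space. For an explicit family of prices the metric is a matching plus a transport. For every other price it is not a transport distance, and it is NP-hard to compute. In high dimension the obstruction applies to certificates of any form: unless NP ⊆ BPP, for intermediate prices no efficient valid bound stays within a fixed small additive constant of the two-sample certificate. Finally, on the circle of headings of the Vicsek flock, exactly one strictly tighter price is tractable unless P = NP, and it reduces the class to Lipschitz functions of the weighted value measure.

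## 1 Introduction

A bird in a flock, or a particle in a simulator, responds to its neighbors in proportions set by its environment. Kozdoba and Mannor (2026), henceforth KM, describe such a response as a *mechanism* $f(x,\mu)$ of the neighbors' values $x$ and weights $\mu$, subject to three axioms. The axioms force a metric, and this metric is a matching distance. As a result, the largest discrepancy of the class between two halves of a sample can be computed exactly, and it certifies the generalization gap.

A smaller class has a smaller certificate, and the weight axiom is the natural place to shrink the class. It lets $f$ change by the diameter $\kappa$ of the value space for each unit of weight moved, even between two elements of equal value. KM's experiments show the cost. At their lower noise level the certificate is $0.034\kappa$ with uniform weights and $0.11$ to $0.13\kappa$ with graded ones, a difference they attribute to mismatched weights.

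KM consider one alternative, charging the distance between the two values. They set it aside because it excludes readouts that treat elements as individuals, such as the largest weight. Many axioms lie between these two, and many of them keep such readouts. We ask for which of them the representation and the certificate survive.

**Prices and representation.** We let a unit of weight moved from value $x$ to value $y$ cost a *price* $c(x,y)$. The forced metric has a closed form (Theorem 3.3). Each element may carry weight to one partner, paying the distance, and all other weight is transferred at the price.

**Complexity.** The choice of partners determines what remains to be transferred, so the matching and the transport interact. We characterize the prices for which they decouple, and show that every other price is intractable (Theorem 4.2). In particular, both of KM's axioms give transport distances, while every proper convex combination of the two gives an NP-hard one.

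In summary, we make four contributions. **(i)** *Representation.* We compute the forced metric for every price (Theorem 3.3) and bound what a price can gain (Proposition 3.4). **(ii)** *The dichotomy.* We classify the tractable prices (Theorem 4.2) and prove hardness of approximation (Theorem 4.3). **(iii)** *The certificate.* We prove a lower bound against all efficient certificates (Theorem 4.4), and give one that loses a factor of at most three (Proposition 4.5). **(iv)** *The flock.* On the circle, KM's axiom has no tractable tightening that keeps the largest weight (Corollary 5.1).

## 2 Literature

**Graded sparse mechanisms.** The closest work is KM. Their Theorem 3.2 is the representation for the constant price, and their Remark A.6 discusses the price $c=\rho$. Our proof of the representation uses their idea of routing between configurations by elementary moves. Their route makes a single weight move, whereas a general price needs moves ordered along a forest. Their certificate is the maximum discrepancy of Bartlett et al. (2002), which is a transport for Lipschitz classes (von Luxburg and Bousquet, 2004).

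**Matching distances.** The tractable side of the dichotomy consists of known kinds of objects: unbalanced transport (Chizat et al., 2018) and matching with a reservoir (Divol and Lacombe, 2021; Bubenik and Elchesen, 2022). Our contribution is to show that no other price leads to a distance of this kind.

**Hard transport problems.** Our metric minimizes a concave function over couplings. Fixed-charge transportation (Hirsch and Dantzig, 1968) has this form. So does minimum-entropy coupling, which is NP-hard and also defines a metric (Vidyasagar, 2012; Kovačević et al., 2015). Those objectives are chosen directly, while ours is forced by Lipschitz axioms, and we know of no earlier study of it. Our reductions pass through graph balancing (Ebenlendr et al., 2014). They adapt the encoding of three-dimensional matching by Lenstra et al. (1990), and use the gap theorem of Petrank (1994).

## 3 Priced Axioms and Representation

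### 3.1 Axioms

Throughout, $(\mathcal V,\rho)$ is a compact geodesic metric space of diameter $\kappa=2R>0$, such as an interval, a circle or a cube. A *configuration* is a pair $z=(x,\mu)\in\mathcal V^d\times\Delta_d$. Its *atoms* are the pairs $(x_i,\mu_i)$ with $\mu_i>0$. Its *lift* $P$ is the counting measure of its atoms, and its *value measure* is $\bar P=\sum_i\mu_i\delta_{x_i}$. We work with KM's conservative cap.

**Definition 3.1 (Price).** A *price* is a symmetric function $c:\mathcal V^2\to\mathbb R$ that is $1$-Lipschitz in each variable and satisfies $c\ge\rho$.

**Definition 3.2 (The class $\mathcal G^c$).** The class $\mathcal G^c$ consists of the real functions $f$ of a configuration that satisfy:

- **(V)** Replacing $x_i$ by $x_i'$ changes $f$ by at most $\mu_i\,\rho(x_i,x_i')$.
- **(W$_c$)** Moving weight $t\le\mu_i$ from coordinate $i$ to coordinate $j$ changes $f$ by at most $t\,c(x_i,x_j)$.
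- **(A)** Permuting the coordinates does not change $f$.

Every change of weights decomposes into pairwise moves. Hence $c\equiv\kappa$ gives KM's unit ball $\mathcal G_1$, and $c=\rho$ gives their alternative. Prices are closed under maxima, minima and convex combinations.

The condition $c\ge\rho$ keeps in the class every linear sum $\sum_i\mu_i\varphi(x_i)$ with $\varphi$ $1$-Lipschitz. It also keeps the $1$-Lipschitz readouts of vector-valued such sums.

### 3.2 Representation

The *forced metric* is the pseudometric
$$D_c(z,z')=\sup\{f(z)-f(z'):f\in\mathcal G^c\}.$$
By (V) and (A) it depends only on the lifts $P,Q$ of $z,z'$. Each axiom bounds the difference of $f$ at two configurations, so $\mathcal G^c$ is exactly the $1$-Lipschitz ball of $D_c$. We write $D$ for KM's case $c\equiv\kappa$.

We evaluate $D_c$ only on configurations with at most $d/2$ atoms. This can always be arranged by appending idle coordinates, which leaves $D$ unchanged.

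Let $P$ have atoms $(x_i,\mu_i)$ and $Q$ atoms $(y_j,\nu_j)$. A *plan* is a pair $(\sigma,\pi)$, where $\sigma$ is a partial matching of the atoms and $\pi$ is a coupling of $\mu$ and $\nu$. The mass $\pi_{ij}$ is *carried* if $(i,j)\in\sigma$, and *transferred* otherwise.

**Theorem 3.3 (Representation).** *For every price,*
$$D_c(P,Q)=\min_{(\sigma,\pi)}\Big[\sum_{(i,j)\in\sigma}\pi_{ij}\,\rho(x_i,y_j)+\sum_{(i,j)\notin\sigma}\pi_{ij}\,c(x_i,y_j)\Big].\tag{1}$$

At $c=\rho$ the matching is irrelevant and (1) is $W_1^\rho(\bar P,\bar Q)$. At $c\equiv\kappa$ the destinations of the transfers are irrelevant and (1) is KM's matching distance.

**Proposition 3.4 (What a price can gain).** *Let $c\le\kappa$ and $r=\min c$. The top weight $R\mu_{\max}$ is $L$-Lipschitz for $D_c$ if and only if $Lr\ge R$. Moreover,*
$$(r/\kappa)\,D\le D_c\le D .$$
*For $c=\max(\rho,r)$, the first inequality is an equality when all values of both configurations coincide.*

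So a price with $r>0$ preserves KM's rates up to the factor $\kappa/r$, and the gain is in the certified number. If the top weight is to keep its constant $1$, the transport in the certificate can at best be halved. The least price that keeps this constant is $\max(\rho,R)$.

## 4 Complexity

### 4.1 The dichotomy

Associate with a price the functions
$$b=c-\rho,\qquad g(x)=\tfrac12c(x,x),\qquad \rho_c(x,y)=c(x,y)-g(x)-g(y).$$
Here $b$ is the saving from carrying a unit of weight instead of transferring it.

**Definition 4.1 (Split prices).** A price is *split* if the function $c(p,\cdot)-c(p',\cdot)$ is constant whenever $b(p,p')>0$.

The price $\rho$ is split. So is every *additive* price, $c(x,y)=g(x)+g(y)$.

Call a distance *convex in the lift* if the distance from $P$ to $Q$ is at most the mean of the distances from $P$ to $Q_1$ and $Q_2$, whenever the lifts satisfy $Q=\frac12(Q_1+Q_2)$. Every optimal transport cost between lifts or value measures has this property, with or without a reservoir, because couplings can be averaged. So does every supremum of differences of pooled features $\sum_i\psi(x_i,\mu_i)$.

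**Theorem 4.2 (Dichotomy).** *Let $c$ be a price.*

*(i) If $c$ is split, then $\rho_c$ is a pseudometric and*
$$D_c(P,Q)=\int g\,d(\bar P+\bar Q)-\max_\sigma\sum_{(i,j)\in\sigma}\min(\mu_i,\nu_j)\,b(x_i,y_j)+W_1^{\rho_c}(\bar P,\bar Q).\tag{2}$$
*Thus $D_c$ is convex in the lift, and one assignment and one transport problem compute it.*

*(ii) If $c$ is not split, then $D_c$ is not convex in the lift, already on configurations of at most four atoms. Computing $D_c$ to a prescribed number of binary digits is NP-hard, even with all values in a fixed set of at most five points.*

The failure of convexity needs no complexity assumption. It shows that no choice of ground cost on KM's cone can represent the class. The hardness needs no assumption on the arithmetic of $c$ or $\rho$, since only the rational weights are input.

Part (ii) uses high precision. For prices that depend only on the distance, much less precision suffices. Scale so that $\kappa=1$. An *intermediate distance price* is $c=h(\rho)$, where $h$ is nondecreasing, $1$-Lipschitz and piecewise linear with rational vertices, and
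$$0<h(0)<h(1)=1 .$$
Examples are $\max(\rho,r)$ and $r+(1-r)\rho$, for rational $r\in(0,1)$.

**Theorem 4.3 (Hardness of approximation).** *Fix an intermediate distance price.*

*(i) On every value space, computing $D_c$ within some inverse-polynomial additive error is NP-hard. This holds with all values on one geodesic segment and all numbers written in unary.*

*(ii) Let $\mathcal V=[0,1]^m$ with the supremum distance, where $m$ is part of the input. There is $\varepsilon_1=\varepsilon_1(h)>0$ such that, given $P,Q$ and a rational $\theta$, it is NP-hard to distinguish $D_c(P,Q)=\theta$ from $D_c(P,Q)\ge\theta+\varepsilon_1$.*

### 4.2 The certificate

Let $\Gamma$ be the law of the lift, the *design*. Split an i.i.d. sample of even size $n$, by a rule fixed in advance, into halves with empirical laws $\hat\Gamma_A$ and $\hat\Gamma_B$. Write $W_1^c$ for the transport distance with ground cost $D_c$. By duality, $W_1^c(\hat\Gamma_A,\Gamma)$ is the generalization gap of $\mathcal G^c$ on half $A$.

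For $c\equiv\kappa$, KM's Theorem 4.6 states that with probability at least $1-\delta$,
$$W_1^c(\hat\Gamma_A,\Gamma)\le W_1^c(\hat\Gamma_A,\hat\Gamma_B)+\kappa\sqrt{\ln(1/\delta)/n}.\tag{3}$$
Its proof uses only duality and the diameter, so (3) holds for every price $c\le\kappa$.

The right side of (3) can be hard to compute, but a different bound might be as good and easier. To cover every such bound, call a randomized algorithm an *$\varepsilon$-certifier* at sample size $n$ if it maps the sample to a number $U$ such that, on every design, with probability at least $0.9$,
$$W_1^c(\hat\Gamma_A,\Gamma)\le U\le W_1^c(\hat\Gamma_A,\hat\Gamma_B)+\varepsilon .$$
For a split price $c\le\kappa$, (2) and (3) give a polynomial-time $\varepsilon$-certifier once $n\ge\kappa^2\ln(10)/\varepsilon^2$, in every dimension.

**Theorem 4.4 (No efficient certificate).** *For every intermediate distance price there is $\varepsilon>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, at no sample size is there a polynomial-time $\varepsilon$-certifier on the cubes of Theorem 4.3(ii).*

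The loss is nevertheless bounded. Put $r=h(0)$ and
$$M_r(P,Q)=r-\max_\sigma\sum_{(i,j)\in\sigma}\min(\mu_i,\nu_j)\,\big(r-\rho(x_i,y_j)\big).$$

**Proposition 4.5 (A factor of three).** *For an intermediate distance price, with $W=W_1^\rho(\bar P,\bar Q)$,*
$$\max(W,M_r)\le D_c\le W+2M_r .$$

Matching the halves under the cost $W+2M_r$ therefore gives an efficient valid certificate, at most three times (3).

## 5 Examples

### 5.1 Flocking

In the Vicsek flock the values are headings, and $\mathcal V$ is a circle.

**Corollary 5.1 (Two tractable axioms).** *Suppose that removing a single point never disconnects $\mathcal V$. Then the split prices are $\rho$ and the additive prices. If in addition every point is at distance $\kappa$ from some other point, as on a circle, a sphere or a flat torus, the only split prices $c\le\kappa$ are $c=\rho$ and $c\equiv\kappa$.*

On the flock, then, lowering KM's price anywhere makes the metric NP-hard, unless it is lowered to $\rho$ everywhere. In that case the top weight leaves the class at every constant. In particular the price $\max(\rho,R)$, which keeps both the flocking update and the top weight at KM's constants, is intractable.

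### 5.2 Interval values

On $[-R,R]$ there is some room. Take $g(x)=\max(|x|,R/2)$. The additive price $g(x)+g(y)$ lies between $\max(\rho,R)$ and $\kappa$, so it keeps the linear sums and the top weight at constant $1$. By (2) its metric is a single matching. That metric is never larger than $D$, and equals $D/2$ when all values coincide at a point of $[-R/2,R/2]$.

## 6 Conclusions and Future Work

A closed-form representation exists for every price, but a transport representation exists only for split prices. Unless P = NP, the same is true of an efficient exact certificate. On the value space of the flock, KM's axiom cannot be tightened within this family while keeping both that certificate and the top weight. Our hardness results concern worst-case configurations, and say nothing about the running time on simulated flocks.

Two problems remain open. One is the best polynomial-time approximation factor in high dimension, which lies between $1+\varepsilon_1$ and $3$ unless P = NP. The other is the corresponding classification for KM's accumulative cap, where weight is not conserved.

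## A Proofs for Section 3

### A.1 Proof of Theorem 3.3

Write $C(z,z')$ for the right side of (1). It is defined for all configurations, and allowing rows of weight zero does not change it.

*The lower bound.* Fix $z'=(y,\nu)$. We show that $f=C(\cdot,z')$ belongs to $\mathcal G^c$. Since $f(z')=0$, this gives $D_c\ge C$.

Axiom (A) is clear. For (V), keep the plan and replace $x_i$ by $x_i'$. Row $i$ has mass $\mu_i$, and each of its unit costs changes by at most $\rho(x_i,x_i')$.

For (W$_c$), take an optimal plan. Keep $\sigma$, and move total mass $t$ from row $i$ to row $j$ of $\pi$, each unit staying in its column. A unit in column $l$ cost at least $\rho(x_i,y_l)$ before the move. Afterwards it costs at most
$$c(x_j,y_l)\le c(x_j,x_i)+\rho(x_i,y_l).$$
So $f$ increases by at most $t\,c(x_i,x_j)$. The reverse move bounds the decrease.

*The routing.* Take an optimal plan. For fixed $\sigma$ the cost is linear in $\pi$, so we may take $\pi$ to be a vertex of the transportation polytope. Its support is then a forest. Delete from $\sigma$ the pairs with $\pi_{ij}=0$, which does not change the cost.

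Give each atom $j$ of $Q$ a coordinate $s(j)$. If $j$ is matched, use the coordinate of its partner. Otherwise use a new idle coordinate, which exists because both configurations have at most $d/2$ atoms.

Draw an arc $i\to s(j)$ for each positive transfer $\pi_{ij}$. This graph arises from a forest by contracting the edges of $\sigma$, so it has no cycle. Process the coordinates so that the head of every arc comes before its tail. At coordinate $i$, do the following:

1. For each transfer $\pi_{ij}$, move that weight to $s(j)$. Coordinate $s(j)$ already has value $y_j$, so (W$_c$) charges $\pi_{ij}c(x_i,y_j)$.
2. If $i=s(j)$ for some $j$, set its value to $y_j$. No weight has arrived at $i$ yet. It therefore holds $\pi_{ij}$ if $(i,j)\in\sigma$, and zero if it was idle. So (V) charges $\pi_{ij}\rho(x_i,y_j)$ or nothing.

The final configuration has lift $Q$, and the charges sum to $C(z,z')$. Hence $D_c\le C$. ∎

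### A.2 Proof of Proposition 3.4

Moving weight $t$ changes $\mu_{\max}$ by at most $t$. For any two values, moving weight from the lighter of two atoms to the heavier attains this. That proves the first claim.

The inequalities follow from the inclusions $(r/\kappa)\mathcal G_1\subseteq\mathcal G^c\subseteq\mathcal G_1$. If all values coincide, carrying is free. By (1), $D_c$ and $D$ are then $r$ and $\kappa$ times the least transferred mass. ∎

## B Proofs for Section 4

### B.1 Split prices: proof of Theorem 4.2(i)

**Lemma B.1 (Structure).** *Let $c$ be split, and let $Z=\{g=0\}$. Then:*

*(a) $\rho_c(p,\cdot)=\rho_c(p',\cdot)$ whenever $b(p,p')>0$;*

*(b) the map $p\mapsto\rho_c(p,\cdot)$ is locally constant off $Z$;*

*(c) if $Z$ is empty, $\rho_c=0$. Otherwise there is a map $x\mapsto\bar x\in Z$, fixing $Z$, with $\rho_c(x,y)=\rho(\bar x,\bar y)$.*

*Proof.* For (a), evaluate the constant $c(p,\cdot)-c(p',\cdot)$ at $p$ and at $p'$ and average. It equals $g(p)-g(p')$.

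For (b), note that $b$ is continuous and $b(p,p)=2g(p)$, and apply (a).

If $Z$ is empty, (b) and connectedness give $\rho_c(x,y)=\rho_c(y,y)=0$. Otherwise let $\bar x$ be the first point of $Z$ on a path from $x$ to $Z$. By (b) and continuity, $\rho_c(x,\cdot)=\rho_c(\bar x,\cdot)$. By symmetry, $\rho_c(x,y)=c(\bar x,\bar y)$. Finally,
$$\rho(\bar x,\bar y)\le c(\bar x,\bar y)\le c(\bar x,\bar x)+\rho(\bar x,\bar y)=\rho(\bar x,\bar y).\qquad∎$$

So $\rho_c$ is a pseudometric. The cost of a plan equals
$$\int g\,d(\bar P+\bar Q)-\sum_{(i,j)\in\sigma}\pi_{ij}\,b(x_i,y_j)+\sum_{i,j}\pi_{ij}\,\rho_c(x_i,y_j),$$
which is at least the right side of (2).

For equality, take a maximizer $\sigma$ in (2) that uses only pairs with $b>0$, and carry $\min(\mu_i,\nu_j)$ on each pair. These pairs have $\rho_c=0$ by (a). By Kantorovich–Rubinstein duality, the remaining value measures are therefore still at distance $W_1^{\rho_c}(\bar P,\bar Q)$. Coupling them optimally attains (2).

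The first term of (2) is linear in the lifts and the last is convex. By integrality of the bipartite matching polytope, the maximum in (2) is the value of a linear program over measures whose marginals are dominated by $P$ and $Q$. It is thus concave in the lifts, and $D_c$ is convex. ∎

### B.2 The device: orientations

An *instance* is a loopless multigraph $(N,E)$ with integer edge sizes $s_e\ge0$ and integer vertex demands $a_v\ge0$, such that $\sum_es_e=\sum_va_v$. Let $S\ge1$ bound all sizes and demands. An *orientation* gives each edge to one of its endpoints, and the *load* of a vertex is the total size it receives. The *overload* is
$$\mathrm{ov}=\min_{\text{orientations}}\ \sum_v(\mathrm{load}_v-a_v)_+ .$$
It vanishes exactly when some orientation meets every demand with equality.

Fix a proper edge coloring $\ell:E\to\{1,\dots,K\}$. A *layout* consists of points $p_v,q_v,y_e\in\mathcal V$, real potentials $\phi_v,\chi_v,\psi_e$, and margins $0<\gamma\le\tau$, satisfying the following for all $u,v,e$.

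- **(L1)** $c(p_u,q_v)-\phi_u-\chi_v$ is zero if $u=v$, and at least $\gamma$ otherwise.
- **(L2)** $c(p_v,y_e)-\phi_v-\psi_e\ge\tau$.
- **(L3)** $\rho(p_v,y_e)-\phi_v-\psi_e$ is zero if $v\in e$. It is at least $\gamma$ if $v$ lies on another edge of the same color as $e$. It is at least $-\tau/(16K^2)$ in all cases.

Put $\bar c=\max c$, and take an integer $H\ge(4K+8\bar c/\tau)S$. Define two configurations by the following atoms, omitting those of mass zero.

| configuration | atom | value | mass | potential |
|---|---|---|---|---|
| $P$ | one for each edge $e$ and endpoint $v\in e$ | $p_v$ | $\ell(e)H+s_e$ | $\phi_v$ |
| $Q$ | the *heavy* atom of $e$ | $y_e$ | $\ell(e)H+s_e$ | $\psi_e$ |
| $Q$ | the *light* atom of $e$ | $y_e$ | $\ell(e)H$ | $\psi_e$ |
| $Q$ | the *vertex* atom of $v$ | $q_v$ | $a_v$ | $\chi_v$ |

Both have total mass $\Omega=2\sum_e(\ell(e)H+s_e)$, and the weights are the masses divided by $\Omega$. Let $\Lambda$ be the sum of mass times potential over the atoms of both.

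**Lemma B.2 (The metric detects the overload).** *We have $\Omega\,D_c(P,Q)\ge\Lambda+\frac\gamma2\,\mathrm{ov}$. If $\mathrm{ov}=0$, then $\Omega\,D_c(P,Q)=\Lambda$.*

*Proof.* Work with masses. The *reduced cost* of a unit is its cost minus the potentials of its two atoms. A plan costs $\Lambda+T+C$, where $T$ and $C$ are the total reduced costs of the transferred and the carried mass. By (L1) and (L2), every transfer has nonnegative reduced cost.

*An exact orientation.* Suppose $\mathrm{ov}=0$, and take an orientation that meets the demands. If it gives $e=uv$ to $v$, carry all of the atom $(e,u)$ to the heavy atom of $e$. Fill the light atom by carrying from $(e,v)$, and transfer the remaining $s_e$ to the vertex atom of $v$. Every reduced cost in this plan is zero.

*Four kinds of atoms.* Now take any plan. Call a heavy or light atom of $e$:

- *good* if its partner belongs to $e$;
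- *stray* if its partner belongs to another edge of the same color;
- *high* if its partner has a larger color;
- *low* if its partner has a smaller color, or it has no partner.

Let $n_{\rm st},n_{\rm hi},n_{\rm lo}$ count the last three kinds. The heavy and light atoms are as numerous as the atoms of $P$. Hence at most $n_{\rm lo}$ vertex atoms are matched.

Extend the matching of the heavy and light atoms to a bijection with the atoms of $P$. The differences between the partner's color and the atom's own color sum to zero. High atoms contribute at least $1$, low atoms at least $-(K-1)$, and the others zero. Therefore
$$n_{\rm lo}+n_{\rm hi}\le Kn_{\rm lo}.\tag{4}$$

*The cost of atoms that are not good.* We bound $T/2+C$ through the following contributions. All the others are nonnegative.

- A low atom receives at least $H-S\ge H/2$ by transfer. This contributes at least $\tau H/4$ to $T/2$.
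- A low or high atom receives at most $2KH$ by carrying. By (L3) and (4), these contribute at least $-\tau Hn_{\rm lo}/8$ to $C$ in total.
- A matched vertex atom contributes at least $-\bar cS$ to $C$, by (L1) and $\rho\ge c-\bar c$.
- A stray atom has mass at least $H$, and each of its units contributes at least $\gamma/2$.

By the choice of $H$, we have $\tau H/8-\bar cS\ge\tau KS/2$. With (4) this gives
$$\tfrac12T+C\ \ge\ n_{\rm lo}\big(\tfrac18\tau H-\bar cS\big)+\tfrac12\gamma Hn_{\rm st}\ \ge\ \tfrac12\gamma S\,(n_{\rm lo}+n_{\rm hi}+n_{\rm st}).\tag{5}$$

*The cost of overload.* If both atoms of $e$ are good, give $e$ to the endpoint $v$ for which $(e,v)$ is matched to the light atom. The atom $(e,v)$ must then transfer at least $s_e$. Let $\lambda_v$ be the load of $v$ from these edges.

The atoms of $P$ belonging to $v$ transfer at least $\lambda_v$, of which at most $a_v$ reaches the vertex atom of $v$. The rest has reduced cost at least $\gamma$ per unit. Thus
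$$\tfrac12T\ge\tfrac12\gamma\sum_v(\lambda_v-a_v)_+ .\tag{6}$$
Orient the remaining edges arbitrarily. There are at most $n_{\rm lo}+n_{\rm hi}+n_{\rm st}$ of them, and each adds at most $S$ to the overload. Adding (5) and (6) gives $T+C\ge\frac\gamma2\,\mathrm{ov}$. Theorem 3.3 completes the proof. ∎

### B.3 Other prices: proof of Theorem 4.2(ii)

*A layout on two vertices.* Take $p,p'$ with $b_0:=b(p,p')>0$ and $c(p,\cdot)-c(p',\cdot)$ not constant. Every point $w$ on a geodesic from $p$ to $p'$ satisfies
$$c(w,w)\ge c(p,p')-\rho(p,w)-\rho(w,p')=b_0 .$$
Cut the geodesic into pieces of length at most $b_0/4$. By telescoping, some piece has endpoints $p_1,p_2$ for which $F=c(p_1,\cdot)-c(p_2,\cdot)$ is not constant. Choose $q_1,q_2$ with $F(q_1)<F(q_2)$, and put
$$\gamma=\tfrac12\big(F(q_2)-F(q_1)\big),\quad \phi_1=\tfrac12\big(F(q_1)+F(q_2)\big),\quad\phi_2=0,\quad\chi_v=c(p_v,q_v)-\phi_v .$$
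Then (L1) holds, with both off-diagonal terms equal to $\gamma$.

Since $|F|\le\rho(p_1,p_2)$, some point $y$ of the piece satisfies $\rho(p_1,y)-\rho(p_2,y)=\phi_1$. For every edge between the two vertices, set $y_e=y$ and $\psi_e=\rho(p_2,y)$, and give the edges distinct colors. Then (L3) holds.

The expression in (L2) equals $b(p_v,y)$, which is at least $c(p_v,p_v)-2\rho(p_v,y)\ge b_0/2$. So $\tau=b_0/2$ serves, and $\gamma\le b_0/4\le\tau$. The five points depend only on $c$.

*Failure of convexity.* Take one edge of size $2$ and demands $(1,1)$. Then $\mathrm{ov}=1$, so $\Omega D_c(P,Q)\ge\Lambda+\gamma/2$.

Let $Q_v$ be $Q$ with both vertex atoms placed at $q_v$, with potential $\chi_v$. Let $\Lambda_v$ be the corresponding sum. Then $Q=\frac12(Q_1+Q_2)$ and $\Lambda=\frac12(\Lambda_1+\Lambda_2)$. Giving the edge to $v$ yields a plan from $P$ to $Q_v$ of reduced cost zero, so $\Omega D_c(P,Q_v)\le\Lambda_v$. This contradicts convexity.

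*Hardness.* The NP-complete problem Partition (Karp, 1972) asks whether positive integers $s_1,\dots,s_k$ with sum $2\Sigma$, where $k\ge2$, have a subset of sum $\Sigma$. Use $k$ parallel edges of these sizes, colors $1,\dots,k$, demands $(\Sigma,\Sigma)$, and $S=2\Sigma$. Then $\mathrm{ov}=0$ exactly when the answer is yes.

The numbers $\Omega$ and $\Lambda$ depend only on $k$, $\Sigma$ and $H$. So the instance with sizes $(\Sigma,\Sigma,0,\dots,0)$ has distance exactly $\Lambda/\Omega$. The given instance has the same distance if the answer is yes, and a distance larger by at least $\gamma/(2\Omega)$ otherwise. Computing both distances to $O(\log\Omega)$ digits decides Partition. ∎

### B.4 Proof of Theorem 4.3

We use the following theorem of Petrank (1994). There are constants $B_0\ge3$ and $\varepsilon_0>0$ for which this problem is NP-hard. The input consists of disjoint sets $X_1,X_2,X_3$ of size $k$ and a family of triples in $X_1\times X_2\times X_3$, each element lying in at most $B_0$ triples. One must distinguish families containing $k$ disjoint triples from families containing at most $(1-\varepsilon_0)k$ disjoint triples. We may assume that every element lies in some triple.

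*The instance.* The vertices are the elements and the triples. Join each triple to its element of $X_1$ by an edge of size $2$, and to its other two elements by edges of size $1$. The demands are $2$ for a triple, $1$ for an element of $X_2\cup X_3$, and $2(\deg x-1)$ for $x\in X_1$. Sizes and demands both total four times the number of triples, and $S=2B_0$ serves.

Suppose there are $k$ disjoint triples. Give each of them its edge of size $2$, give every other triple its two unit edges, and give the remaining edges to the elements. Then $\mathrm{ov}=0$.

Conversely, take an optimal orientation. Total overload equals total underload, so at most $2\,\mathrm{ov}$ vertices are *wrong*, meaning that load and demand differ. Call a triple *chosen* if it receives its edge of size $2$. Each element of $X_1$ that is not wrong lies in exactly one chosen triple, so at least $k-2\,\mathrm{ov}$ triples are chosen.

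Discard the chosen triples that are wrong or contain a wrong element, at most $2B_0\,\mathrm{ov}$ in all. Each remaining triple gives both unit edges to elements of load $1$, so the remaining triples are disjoint. In the negative case, therefore,
$$\mathrm{ov}\ge\varepsilon_0k/(2B_0+2).\tag{7}$$

*The price.* Put $r=h(0)$ and $t_0=\max\{t:h(t)=r\}<1$. There are rationals $t_1>t_0$ and $\beta\in(0,1]$ with $h(t)=r+\beta(t-t_0)$ on $[t_0,t_1]$. Both layouts use $\tau=r/2$.

*Part (i).* Identify a geodesic segment of length $1$ with $[0,1]$. Number the vertices $1,\dots,|N|$, and give the edges distinct colors, so that $K=|E|$. Choose an inverse-polynomial rational $\zeta>0$ with
$$|N|\zeta\le\min\{t_1-t_0,\ r/(64K^2)\}.$$
Set
$$p_v=v\zeta,\qquad q_v=t_0+p_v,\qquad\phi_v=-\tfrac\beta2p_v,\qquad\chi_v=r+\tfrac\beta2p_v .$$
The expression in (L1) vanishes for $u=v$. Otherwise it is at least
$$\beta\zeta(v-u)_+-\tfrac12\beta\zeta(v-u)=\tfrac12\beta\zeta\,|v-u|,$$
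so $\gamma=\beta\zeta/2$ serves.

For $e=uv$ with $u<v$, put
$$y_e=\tfrac12(p_u+p_v)+\tfrac\beta4(p_v-p_u).$$
Then $\rho(p_w,y_e)-\phi_w$ takes the same value at $w=u$ and $w=v$. Let $\psi_e$ be that value. At any other $w$ it differs from $\psi_e$ by at most $\frac32|N|\zeta\le\tau/(16K^2)$, which gives (L3). Also $b(p_w,y_e)\ge r-|N|\zeta$, and adding this to the bound in (L3) gives (L2).

With $H$ as small as allowed, all numerators and denominators are polynomially bounded. Lemma B.2 separates the two cases by the inverse-polynomial gap $\gamma/(2\Omega)$.

*Part (ii).* Take $m=|N|$, with unit vectors $\mathbf e_v$. Fix a positive rational $\zeta\le\frac12\min\{r,t_1-t_0\}$, and set
$$p_v=2\zeta\,\mathbf e_v,\quad q_v=(t_0+2\zeta)\,\mathbf e_v,\quad y_{uv}=\zeta(\mathbf e_u+\mathbf e_v),\quad\phi_v=0,\quad\chi_v=r,\quad\psi_e=\zeta .$$
The distance $\rho(p_u,q_v)$ is $t_0$ if $u=v$, and $t_0+2\zeta$ otherwise. The distance $\rho(p_v,y_e)$ is $\zeta$ if $v\in e$, and $2\zeta$ otherwise. So (L1)–(L3) hold with $\gamma=\beta\zeta$, for any proper coloring.

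Degrees are at most $B_0$, so a greedy coloring needs at most $K=2B_0$ colors. Then $H$ can be a constant, and $\Omega=O(k)$. By Lemma B.2 and (7), $D_c(P,Q)$ equals $\theta=\Lambda/\Omega$ in the positive case, and exceeds $\theta$ by at least a constant $\varepsilon_1>0$ in the negative case. ∎

### B.5 Proof of Theorem 4.4

Take $P,Q,\theta$ from Theorem 4.3(ii). Write $D_0=D_c(P,Q)\le1$, and put $\varepsilon=\varepsilon_1/8$. Given the sample size $n$, choose an integer $J\ge2$ with
$$\sqrt{\ln n/(2J)}\le\varepsilon,\qquad e^{-nJ\varepsilon^2}\le0.1 .$$

*The design.* For $\omega\in\{0,1\}^J$, build a configuration $Z_\omega$ on $[0,1]^{m+J}$ from $J$ blocks. Block $j$ is a copy of $P$ if $\omega_j=0$, and of $Q$ otherwise. Its weights are divided by $J$, and the unit vector $\mathbf e_j\in\mathbb R^J$ is appended to its values. We claim that
$$D_c(Z_\omega,Z_{\omega'})=D_0\,\|\omega-\omega'\|_1/J .\tag{8}$$
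The best plan that stays within blocks has this cost. In any other plan, a unit that changes blocks costs $1$, whether carried or transferred. Every block exports as much mass as it imports. Redirect each block's exports to replace its imports, and delete from $\sigma$ the pairs between blocks. A unit costs at most $1$ within a block, so the cost does not increase. This proves (8).

Let $\Gamma$ be the law of $Z_\omega$ for uniform $\omega$. It can be sampled in polynomial time.

*The gap.* For fixed $\omega'$, the variable $\|\omega-\omega'\|_1/J$ has mean $\frac12$ and is sub-Gaussian with variance proxy $1/(4J)$. The transport to $\hat\Gamma_A$ is at least the mean distance to the nearest point of $A$. The maximal inequality therefore gives, for every sample,
$$W_1^c(\hat\Gamma_A,\Gamma)\ge D_0\Big(\tfrac12-\sqrt{\ln n/(2J)}\Big)\ge\tfrac12D_0-\varepsilon .$$

*The two-sample transport.* Pair the two halves in sample order. By (8), the cost is $D_0$ times the mean of $nJ/2$ independent fair bits. By Hoeffding's inequality, with probability at least $0.9$,
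$$W_1^c(\hat\Gamma_A,\hat\Gamma_B)\le\tfrac12D_0+\varepsilon .$$

*The decision.* Run an $\varepsilon$-certifier on a sample from $\Gamma$. If $D_0=\theta$, then $U\le\theta/2+2\varepsilon$ with probability at least $0.8$. If $D_0\ge\theta+8\varepsilon$, then $U\ge\theta/2+3\varepsilon$ with probability at least $0.9$. A polynomial-time certifier would thus decide an NP-hard problem with bounded error. ∎

### B.6 Proof of Proposition 4.5

Since $c\ge\rho$, every plan costs at least $W$. Since $c\ge r$, it also costs at least
$$r-\sum_{(i,j)\in\sigma}\pi_{ij}\big(r-\rho(x_i,y_j)\big)\ge M_r .$$

For the upper bound, take the optimal matching for $M_r$, and carry $\min(\mu_i,\nu_j)$ on each pair. Let $C$ be the cost of this carrying and $t$ the remaining mass, so that $M_r=C+rt$. By duality, the two remaining value measures are at $W_1^\rho$-distance at most $W+C$. Since $c\le r+\rho$, transferring them costs at most $rt+W+C$. The total is at most $W+2C+rt\le W+2M_r$. ∎

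## C Proof of Corollary 5.1

Let $c$ be split, with $Z$ as in Lemma B.1. If $Z=\mathcal V$, then $c=\rho$. If $Z$ has at most one point, then $\rho_c=0$ and $c$ is additive.

In the remaining case take $x\notin Z$, and consider
$$O=\{w\ne\bar x:\rho_c(w,\bar x)=0\}.$$
This set contains $x$ and is closed in $\mathcal V\setminus\{\bar x\}$. It misses $Z$, because $\rho_c=\rho$ on $Z$. It is therefore open, by Lemma B.1(b). Since $Z$ has a second point, $O$ is a proper subset of $\mathcal V\setminus\{\bar x\}$. So removing $\bar x$ disconnects $\mathcal V$, contrary to the hypothesis.

Finally, let $c\le\kappa$ be additive. Then $g\le R$. For every $x$ there is $x'$ with $g(x)+g(x')\ge\rho(x,x')=2R$. Hence $g\equiv R$ and $c\equiv\kappa$. ∎
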